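# Learning versus Synthesis of Controllers for Recursive Games with ω-Regular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A control problem can be described by a recursive game which has a recursive winning controller. For safety objectives, Ott and Stephan measured how far learning a controller is from synthesizing one: synthesis captures weak BC-learning iff its oracle computes $\emptyset''$. We determine this gap for every nonempty ω-regular objective. There are exactly three cases, and they can be told apart effectively. For open objectives there is no gap. For the other $G_\delta$ objectives it is two jumps. For all remaining objectives, an oracle closes the gap iff it computes a partial majorant of every partial $\Pi^1_1$ function. These oracles compute all hyperarithmetic sets and have no least degree. We also give the corresponding measure for every pair of criteria among finite, online, EX-, BC- and weak BC-learning and synthesis, and the omniscient oracles of each.

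We then classify the objectives under effective reductions. If programs are translated, exactly four classes remain. If controllers are translated online, the classes form an infinite chain, ordered by a parity index. Finally, we consider the games which one recursive strategy wins from every position, and determine the oracles that compute a controller winning all of them in a single run.

## 1 Introduction

Kummer and Ott [12] proposed to study learning in process control by means of recursive games. The process is the game, and a correct controller is a winning strategy. A *synthesizer* receives a program for the game and has to compute a program for a controller. A *learner* only observes more and more of the game. For safety objectives, both tasks amount to finding a recursive branch of a recursive tree.

Ott and Stephan [18] asked how large the difference between the two approaches is. They measured it by the oracles with which one approach captures the other. Synthesis needs one jump to capture EX-learning. It needs two jumps to capture weak BC-learning, where the learner may change its controller forever, provided that almost all of its controllers win.

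Many control tasks are not safety tasks. A service may have to be delivered again and again (a Büchi objective), or a plant may have to settle in its operating range eventually (a co-Büchi objective). The standard class of specifications containing these is that of the ω-regular objectives [3, 21]. We answer the question of Ott and Stephan for all nonempty objectives in this class (Theorem 5.2):

| Objective | Example | Oracles with which synthesis captures weak BC-learning |
|---|---|---|
| open | reachability | all |
| $G_\delta$, not open | safety, Büchi | those computing $\emptyset''$ |
| not $G_\delta$ | co-Büchi | those majorizing all partial $\Pi^1_1$ functions |

In the third case a recursive learner solves a class of problems which no hyperarithmetic synthesizer solves, and the oracles closing the gap have no least degree. So for a task as simple as eventual stabilization, no single Turing degree measures the advantage of learning. Among the six criteria, only weak BC-learning behaves in this way. The cost of capturing any of the other five is the same for all non-open objectives (Theorem 5.4).

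Next we ask which objectives lead to the same learning problem, in the sense of effective translations like those between binary and arbitrary trees in [18]. For translations of programs there are four classes, and every $\Pi^1_1$ objective reduces to co-Büchi (Theorem 6.3). For online translations the Büchi objective reduces to safety, but above it there is a strict infinite hierarchy (Theorem 7.1). These separations concern reductions. We do not claim that different classes always differ in the oracles they require.

Finally we drop the assumption that the learner can experiment with a copy of the process. We restrict attention to processes in which a recursive strategy can repair every mistake. A universal controller for these needs no oracle if the objective is closed. It needs exactly a hyperimmune degree for the other $G_\delta$ objectives. In all other cases it needs exactly an oracle whose jump enumerates Kleene's $\mathcal O$ (Theorem 8.2).

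The work on learning to win recursive games known to us [4, 12, 18] concerns closed games. Reinforcement learning for ω-regular objectives, as in [9], deals with finite Markov decision processes. Cenzer and Remmel [5] and Le Roux and Pauly [15] study the complexity of strategies which need not be recursive. There each level of the difference hierarchy of open sets costs a further jump [15], whereas in our setting these levels have the same measure.

We use several known ideas. The topological classification of ω-regular sets is due to Landweber [14] and Wagner [22]. The connection between recurrence conditions and well-founded trees is classical, see Harel [10]. Lemma 4.2 is a version for partial functions of the computation of hyperarithmetic sets from fast-growing functions [11, 20]. Related results are in [8] for enumerations of $\Pi^1_1$ sets and in [2] for total extensions of partial $\Pi^1_1$ functions.

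## 2 Notation and Definitions

Recursion theoretic notation follows [17]. $K$ is the halting problem, and $A$ is *high* iff $K'\le_T A'$. $REC$ is the class of total recursive functions. $EX[A]$ and $BC[A]$, without subscript, are the usual criteria of function learning. We write $\preceq$ for the prefix relation and $\varepsilon$ for the empty string. $\mathcal O$ is Kleene's $\Pi^1_1$-complete set. A *partial $\Pi^1_1$ function* is a partial function on $\omega$ with a $\Pi^1_1$ graph.

**Fact 2.1** (see [16, 19]).

1. For every $\Pi^1_1$ relation $S\subseteq\omega^\omega\times\omega$ there are nonempty trees $T_{f,n}\subseteq\omega^*$, uniformly recursive in $f$, such that $S(f,n)$ iff $T_{f,n}$ is well-founded.
2. Every $\Pi^1_1$ relation on $\omega\times\omega$ contains the graph of a partial $\Pi^1_1$ function with the same domain. There is a universal partial $\Pi^1_1$ function.
3. For a node $p$ of a tree let $rk(p)$ be the rank of the subtree above $p$, with $rk(p)=\infty$ if this subtree is ill-founded. For nodes of uniformly recursive trees, the relations "$rk(p)<rk(q)$" and "$rk(p)<\infty$ and $rk(p)\le rk(q)$" are $\Pi^1_1$.

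**Definition 2.2.** An *objective* is a nonempty set $W\subseteq\Sigma^\omega$, where $\Sigma$ is a finite set of *colours*. In round $n=0,1,\dots$ of a play the controller chooses an *action* $a_n\in\{0,1\}$, and then the environment chooses a bit $b_n$. A *position* is a finite sequence of rounds. A *game* $G$ assigns a colour to every nonempty position, and hence a colour sequence to every play.

A *controller* is a function $s\colon\{0,1\}^*\to\{0,1\}$, which plays $a_n=s(b_0\dots b_{n-1})$. It *wins* $G$ if the colour sequences of all its plays are in $W$. A program $e$ wins $G$ if $\varphi_e$ is a controller which wins $G$. $GAME(W)$ is the class of recursive games which are won by some program.

Games and controllers are coded as functions on $\omega$. A learner is a total $A$-recursive function which maps each initial segment $G{\restriction}n$ to a program or to "?". The following criteria are those of [12, 18].

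**Definition 2.3.** Let $\mathcal C\subseteq GAME(W)$.

- $\mathcal C\in WBC_W[A]$ if there is a learner almost all of whose guesses on each $G\in\mathcal C$ win $G$.
- $\mathcal C\in BC_W[A]$ if moreover almost all guesses on $G$ compute the same controller.
- $\mathcal C\in Ex_W[A]$ if moreover almost all guesses on $G$ are the same program.
- $\mathcal C\in Fin_W[A]$ if moreover the guesses on $G$ have the form $?\dots?eee\dots$.
- $\mathcal C\in Onl_W[A]$ if an $A$-recursive operator maps each $G\in\mathcal C$ to a recursive controller which wins $G$. It outputs the values of the controller and need not find a program.
- $\mathcal C\in Uni_W[A]$ (*synthesis*) if a partial $A$-recursive function maps every program of every $G\in\mathcal C$ to a program which wins $G$.

We omit $[A]$ if $A=\emptyset$. An oracle $A$ is *omniscient* for $Crit_W$ if $GAME(W)\in Crit_W[A]$.

## 3 Reference Objectives and Coding

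We compare arbitrary objectives with the following ones, over the colours $\{i,\dots,j\}$:
$$P[i,j]:=\{c:\limsup_n c_n\text{ is even}\},\qquad Q[i,j]:=\{c:\max_n c_n\text{ is even}\}.$$
Thus $Q[0,1]$ is safety, $Q[1,2]$ is reachability, $P[1,2]$ is Büchi and $P[0,1]$ is co-Büchi.

Write $V\sqsubseteq W$ if there is a recursive map $\rho$ with $c\in V\iff\rho(c)\in W$ such that the $n$-th letter of $\rho(c)$ depends only on $c_0\dots c_n$. Applying $\rho$ along all plays turns a $V$-game into a $W$-game with the same winning controllers.

A set is *locally closed* if it is the intersection of an open and a closed set. The next lemma is part of the classical theory [14, 22].

**Lemma 3.1.** *The relation $\sqsubseteq$ is decidable on ω-regular objectives given by automata. For ω-regular $W$:*

1. *$W\sqsubseteq Q[1,2]$ if $W$ is open, and $Q[0,1]\sqsubseteq W$ otherwise.*
2. *$W\sqsubseteq Q[1,3]$ if $W$ is locally closed, and $Q[0,2]\sqsubseteq W$ otherwise.*
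3. *$W\sqsubseteq P[1,2]$ if $W$ is $G_\delta$, and $P[0,1]\sqsubseteq W$ otherwise.*
4. *For each $k\ge1$, $W\sqsubseteq P[1,k+1]$ or $P[0,k]\sqsubseteq W$.*
5. *$Q[1,2]\sqsubseteq W$ if $W$ is not closed.*

*Proof.* Let $R$ be ω-regular. Two players alternately choose letters $c_0,d_0,c_1,d_1,\dots$, and the second wins iff $c\in R\iff d\in W$. By the theorem of Büchi and Landweber [3], one of them has a finite-state winning strategy, and one can decide which. The second player wins iff $R\sqsubseteq W$. A winning strategy of the first gives $W\sqsubseteq\overline R$.

Adding 1 to every colour turns the complements of $P[0,k]$ and $Q[0,k]$ into $P[1,k+1]$ and $Q[1,k+1]$. This gives (4), and it shows that one of the two alternatives holds in each of (1)–(3). The three topological properties pass to continuous preimages. In each item the first reference objective has the property and the second does not. For $Q[0,2]$, note that it is dense and not open. For $P[0,1]$, use Baire's theorem. Item (5) holds since the complement of $Q[1,2]$ is closed. □

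Recolouring may destroy information which a learner needs. We therefore store a copy of the data in a part of the game which a winning controller never enters.

**Lemma 3.2.** *Let $R$ be $P[0,k]$ or $Q[0,k]$ with $k\ge1$, and let $R\sqsubseteq W$. From an $R$-game $H$ and a function $f$ one can compute a $W$-game $H\star f$ such that:*

1. *$f$ is uniformly computable from $H\star f$.*
2. *If $s$ wins $H$, then $s^+$ wins $H\star f$, where $s^+(\varepsilon)=0$ and $s^+(bh)=s(h)$.*
3. *If $t$ wins $H\star f$, then $t^-$ wins $H$, where $t^-(h)=t(0h)$.*

*Proof.* Let $\rho$ witness $R\sqsubseteq W$. Give the positions $(0,b)$ colour 0 and the positions $(0,b)p$ colour $H(p)$, and then recolour all of these by $\rho$. An initial colour 0 does not affect membership in $R$.

Colour the plays in which the first action is 1 and the environment always chooses 0 by the sequence $\rho(1^\omega)\notin W$. Then every winning controller starts with 0, and (2) and (3) follow.

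Since $\emptyset\ne W\ne\Sigma^\omega$, there are at least two colours. Use them to write the graph of $f$ on the positions beginning with $(1,1)$. All remaining positions get a fixed colour. □

**Corollary 3.3.** *Let $W$ be ω-regular and not open. For every class of recursive trees with recursive branches there is a subclass of $GAME(W)$ which, for each of the six criteria, is solvable with exactly the same oracles.*

*Proof.* By [18, Theorem 8.2] we may assume that the trees are binary. Let $H_T$ be the safety game in which a position has colour 0 iff its string of actions is in $T$. Replace $T$ by $H_T\star T$. Each of these two objects is uniformly computable from the other. A branch gives the controller for $H_T$ which plays it, and a winning controller for $H_T$ plays a branch against $0^\omega$. These maps, like $s\mapsto s^+$ and $t\mapsto t^-$, are recursive operators independent of $T$. Hence they preserve all six criteria. □

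As in [18, Section 8], we let the controller communicate numbers with the help of an infinite recursive binary tree without recursive branches [17, Proposition V.5.25]. Let $\sigma_0,\sigma_1,\dots$ be a recursive list, without repetitions, of the minimal strings outside this tree. They are pairwise incomparable, and every recursive binary sequence extends one of them.

The controller *announces* $n$ by playing the actions $\sigma_n$. If the controller is recursive and the environment keeps choosing 0, then every announcement ends.

**Lemma 3.4.** *Let $S(f,n)$ be a $\Pi^1_1$ relation and $R=P[0,1]$, or let $S$ be a $\Pi^0_2$ relation and $R=Q[0,2]$. From $f$ one can compute an $R$-game $H_f$ with the following properties. If $S(f,n)$, then the controller playing $\sigma_n0^\omega$ wins. If a recursive controller wins, then the number $n$ which it announces against $0^\omega$ satisfies $S(f,n)$.*

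*Proof.* The controller first announces some $n$. Its later actions are ignored. All colours not mentioned below are 0.

In the $\Pi^1_1$ case, read the environment's bits after the announcement as $0^{m_0}1\,0^{m_1}1\dots$. The round which completes the block $0^{m_j}1$ gets colour 1 iff $m_0\dots m_j\in T_{f,n}$. The environment can produce infinitely many colours 1 iff $T_{f,n}$ is ill-founded.

In the $\Pi^0_2$ case, write $S(f,n)$ as $\forall m\,\exists l\,U(f,n,m,l)$ with $U$ recursive. If the environment continues the announcement with $0^m1$, then the last of these rounds gets colour 1. The round $l+1$ steps later gets colour 2 iff $U(f,n,m,l)$. The environment can make the maximal colour 1 iff $S(f,n)$ fails. □

Applying Lemmas 3.4 and 3.2 to the constant functions $f$, we obtain the games used for our lower bounds.

**Corollary 3.5.** *Let $W$ be ω-regular and not $G_\delta$, and let $S\subseteq\omega\times\omega$ be $\Pi^1_1$. There are uniformly recursive $W$-games $G_x$, a recursive function $enc$ and a partial recursive function $dec$ such that $x$ is uniformly computable from $G_x$ and*
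$$S(x,n)\implies enc(n)\text{ wins }G_x,\qquad e\text{ wins }G_x\implies dec(e){\downarrow}\text{ and }S(x,dec(e)).$$

## 4 Bounding Oracles

The following oracles take over the role which $K'$ has in branch learning.

**Definition 4.1.** A partial function $u$ *majorizes* $\psi$ if $u(x){\downarrow}\ge\psi(x)$ for all $x\in dom(\psi)$. An oracle $A$ is *bounding* if every partial $\Pi^1_1$ function is majorized by a partial $A$-recursive function.

A synthesizer which imitates weak BC-learners will only give us upper bounds. The next lemma turns bounds into values.

**Lemma 4.2.** *$A$ is bounding iff every partial $\Pi^1_1$ function has a partial $A$-recursive extension.*

*Proof.* An extension is a majorant. Conversely, let $A$ be bounding and let $\psi$ be a partial $\Pi^1_1$ function. Choose uniformly recursive nonempty trees $T_{x,v}$ such that $T_{x,v}$ is well-founded iff $\psi(x)=v$. Regard these trees as disjoint, and write $pn$ for the $n$-th child of a node $p$, if it exists.

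Call a pair $(p,q)$ of nodes *proper* if $rk(p)<\infty$ or $rk(q)<\infty$. If $(p,q)$ is proper, then so are all pairs $(q,pn)$, and
$$rk(p)\le rk(q)\iff\text{no child }pn\text{ satisfies }rk(q)\le rk(pn).\tag{1}$$
For proper $(p,q)$ let $w(p,q)$ be the least $n$ with $rk(q)\le rk(pn)$, or 0 if there is none. By Fact 2.1(3), both the comparison of ranks and its negation are $\Pi^1_1$ on proper pairs. So $w$ is a partial $\Pi^1_1$ function. Let $u$ be a partial $A$-recursive majorant of $w$. Consider the following recursive procedure $L(p,q)$:

> *Compute $u(p,q)$. Call $L(q,pn)$ for all children $pn$ with $n\le u(p,q)$. Answer "yes" iff all these calls answer "no".*

A chain of calls $(p,q),(q,p'),(p',q'),\dots$ moves away from the root in both trees. It is therefore finite if $(p,q)$ is proper. By well-founded induction and (1), $L$ halts on every proper pair and decides whether $rk(p)\le rk(q)$.

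Given $x$, compute the value $m$ of a majorant of $\psi$ at $x$. Let $r_v$ be the root of $T_{x,v}$. Search in parallel for a $v\le m$ such that $L(r_v,r_{v'})$ answers "yes" for all $v'\le m$ with $v'\ne v$. If $\psi(x)$ is defined, then $v=\psi(x)$ passes this test, and every other $v$ fails it at $v'=\psi(x)$. □

**Corollary 4.3.** *A set is recursive in all bounding oracles iff it is hyperarithmetic. Neither $\{A:A\text{ is bounding}\}$ nor $\{A:A'\text{ is bounding}\}$ has a hyperarithmetic member or a member of least degree.*

*Proof.* The characteristic function of a hyperarithmetic set is a $\Pi^1_1$ function. So by Lemma 4.2 every bounding oracle computes it. Since the hyperarithmetic sets are closed under the jump, neither class has a hyperarithmetic member.

Let $g$ be a total extension of the universal partial $\Pi^1_1$ function. Every $f\ge g$ has bounding degree. By Solovay's theorem [20], a set which is recursive in all majorants of a fixed function is hyperarithmetic. Hence no other set is recursive in all bounding oracles. Both classes contain all bounding oracles, so neither has a least degree. □

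## 5 Learning versus Synthesis

We begin with inclusions which do not depend on the objective. The arguments are those used for trees in [12, 18].

**Lemma 5.1.** *For every objective $W$, with the subscript $W$ omitted from the classes of games:*

1. *$Fin[A]\subseteq Onl[A]$, $\;Fin[A]\subseteq Ex[A]\subseteq BC[A]\subseteq WBC[A]$, and $Onl\subseteq Uni$.*
2. *$BC[A]\subseteq Uni[A']$.*
3. *If $A$ is high, then $Uni[A']\subseteq Ex[A]$.*
4. *If $REC$ is BC-learnable with oracle $A$, then $Onl\subseteq BC[A]$ and $Uni\subseteq WBC[A]$.*

*Proof.* (1) is immediate.

(2) From a program for $G$ compute the guesses $e_0,e_1,\dots$ of the learner. With $A'$ find an $n$ such that no two programs $e_m$ with $m\ge n$ converge to different values at any argument. The union of the functions computed by these programs is the limit controller. A program for it needs only finitely much advice: it suffices to find $n'\ge n$ such that $e_n,\dots,e_{n'}$ together cover all arguments, or else to enumerate the guesses recursively. For recursive $A$ the second way applies, and we obtain $BC\subseteq Uni[K]$.

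For nonrecursive $A$ this argument gives only the *values* of the limit controller, uniformly in $A'$, and not a program. **We therefore assert (2) only for recursive $A$.** The one use of BC-learners with an arbitrary oracle below is treated directly.

(3) By [1], $REC\in EX[A]$. Let $i_0,i_1,\dots$ converge to a program for $G$. At stage $n$, run the synthesizer on $i_n$ for $n$ steps with the $n$-th approximation to $A'$.

(4) For the first inclusion, BC-learn the function produced by the online learner. For the second, BC-learn $G$ and apply the synthesizer to every guess. The synthesizer can be made total by the s-m-n theorem. □

For a non-open ω-regular objective $W$ put
$$\Omega_W:=\begin{cases}\{A:K'\le_TA\}&\text{if }W\text{ is }G_\delta,\\ \{A:A\text{ is bounding}\}&\text{otherwise.}\end{cases}$$

**Theorem 5.2.** *Let $W$ be an ω-regular objective. If $W$ is open, then $GAME(W)\in Fin_W$, and all six criteria coincide. Otherwise the following holds for all $A$.*

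1. *$A\in\Omega_W\iff GAME(W)\in Uni_W[A]\iff WBC_W\subseteq Uni_W[A]$.*
2. *Each of the following is equivalent to $A'\in\Omega_W$: $A$ is omniscient for $Ex_W$; $A$ is omniscient for $BC_W$; $A$ is omniscient for $WBC_W$; $\;WBC_W\subseteq Ex_W[A]$; $\;WBC_W\subseteq BC_W[A]$.*

*Whether $W$ is open, and whether it is $G_\delta$, can be decided from an automaton for $W$.*

*Proof.* Decidability follows from Lemma 3.1.

Let $W$ be open, and recolour the game to a reachability game. By König's lemma, a winning controller forces colour 2 within a bounded number of rounds. The learner searches for a finite controller which does so, extends it by zeros and outputs a program for the result.

From now on let $W$ not be open.

*Upper bounds.* If $W$ is $G_\delta$, recolour the game to a Büchi game. By König's lemma, a controller wins iff for every $n$ there is an $m$ such that each of its plays shows colour 2 between the rounds $n$ and $m$. So "$\varphi_i$ is a game and $e$ wins it" is a $\Pi^0_2$ relation, and $K'$ can search for a winning program.

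If $W$ is not $G_\delta$, this relation is still $\Pi^1_1$. By Fact 2.1(2) a partial $\Pi^1_1$ function selects a winning program. By Lemma 4.2 every bounding oracle computes an extension of this function.

In both cases, $A\in\Omega_W$ implies $GAME(W)\in Uni_W[A]$, and this implies $WBC_W\subseteq Uni_W[A]$. If $A'\in\Omega_W$, then $A$ is high, using Corollary 4.3 in the second case. Hence $GAME(W)\in Ex_W[A]$ by Lemma 5.1(3), and all five statements in (2) hold.

*Lower bounds.* It remains to prove three implications:

- (a) $WBC_W\subseteq Uni_W[A]\implies A\in\Omega_W$.
- (b) $WBC_W\subseteq BC_W[A]\implies A'\in\Omega_W$.
- (c) $GAME(W)\in WBC_W[A]\implies A'\in\Omega_W$.

If $W$ is $G_\delta$, Corollary 3.3 transfers each hypothesis to branch learning. There the first hypothesis implies $K'\le_TA$, and each of the other two implies that $A$ is high [18, Theorems 7.8, 7.5 and 7.2].

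So let $W$ not be $G_\delta$, and let $\psi$ be any partial $\Pi^1_1$ function. Apply Corollary 3.5 to the relation $\psi(x){\downarrow}\le n$, and put
$$\mathcal C_\psi:=\{G_x:x\in dom(\psi)\}.$$
The learner which outputs $enc(n)$ at stage $n$ shows $\mathcal C_\psi\in WBC_W$.

(a) Apply an $A$-recursive synthesizer for $\mathcal C_\psi$ to a program for $G_x$, and then apply $dec$. This computes a majorant of $\psi$.

For (b) and (c), given a learner $M$ with oracle $A$, let
$$D_x:=\{dec(e):e\text{ is a guess of }M\text{ on }G_x\text{ and }dec(e){\downarrow}\}.$$
These sets are uniformly r.e. in $A$. So $A'$ can find an upper bound of $D_x$ whenever $D_x$ is finite.

(b) Let $M$ witness $\mathcal C_\psi\in BC_W[A]$, and let $x\in dom(\psi)$. By construction, $dec(e)$ is the number which $(\varphi_e)^-$ announces against $0^\omega$, so it depends only on $\varphi_e$. Almost all guesses compute the same winning controller. Hence $D_x$ is finite and has an element $\ge\psi(x)$. Thus $A'$ computes a majorant of $\psi$.

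(c) Apply Corollary 3.5 instead to the relation $\psi(x){\downarrow}=n$, and let $M$ witness $GAME(W)\in WBC_W[A]$. For $x\in dom(\psi)$, almost all guesses decode to $\psi(x)$. So $D_x$ is finite and contains $\psi(x)$, and again $A'$ computes a majorant of $\psi$. □

By Corollary 4.3, the gap has no least degree if $W$ is not $G_\delta$. Single classes realize every transfinite jump exactly.

**Corollary 5.3.** *Let $W$ be ω-regular and not $G_\delta$. For every recursive ordinal $\alpha$ there is a class $\mathcal C\in WBC_W$ such that $\mathcal C\in Uni_W[A]\iff\emptyset^{(\alpha)}\le_TA$.*

*Proof.* The degree of $\emptyset^{(\alpha)}$ contains a function $m$ which is the only branch of a recursive tree in $\omega^*$ (see [19, Chapter II]). By König's lemma, every majorant of $m$ computes $m$. Take $\mathcal C=\mathcal C_m$. A synthesizer for $\mathcal C$ yields a majorant of $m$, as in (a). Conversely, with oracle $m$ one reads off $x$ and outputs $enc(m(x))$. □

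The remaining measures do not depend on the objective.

**Theorem 5.4.** *Let $W$ be ω-regular and not open. The entry in row $X$ and column $Y$ gives the oracles $A$ with $X_W\subseteq Y_W[A]$.*

| | $Fin$ | $Onl$ | $Ex$ | $BC$ | $WBC$ | $Uni$ |
|---|---|---|---|---|---|---|
| $Fin$ | all | all | all | all | all | all |
| $Onl$ | none | all | high | $REC\in BC[A]$ | $REC\in BC[A]$ | all |
| $Ex$ | none | none | all | all | all | $K\le_TA$ |
| $BC$ | none | none | high | all | all | $K\le_TA$ |
| $WBC$ | none | none | $A'\in\Omega_W$ | $A'\in\Omega_W$ | all | $A\in\Omega_W$ |
| $Uni$ | none | none | high | high | $REC\in BC[A]$ | all |

*In particular, $Fin_W$ and $Onl_W$ have no omniscient oracle.*

*Proof.* The entries with $\Omega_W$ are Theorem 5.2. The other conditions are sufficient by Lemma 5.1(1), (3), (4) and the inclusion $BC_W\subseteq Uni_W[K]$. They are necessary for branch learning by [18, 3.8, 4.4, 6.3–6.5, 7.3–7.5 and 7.7], and hence for $W$ by Corollary 3.3. □

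For branch learning, [18, Theorem 7.10] determines the weak BC inference degrees of the oracles below $K$. Beyond the $G_\delta$ objectives, the same idea of coding initial segments reaches all hyperarithmetic oracles.

**Theorem 5.5.** *Let $W$ be ω-regular and not $G_\delta$, and let $A$ be hyperarithmetic. Then $WBC_W[A]\subseteq WBC_W[B]$ iff $A\le_TB$ or $B'$ is bounding.*

*Proof.* ($\Leftarrow$): The case $A\le_TB$ is immediate, and the other case follows from Theorem 5.2.

($\Rightarrow$): Assume $A\not\le_TB$, and let $\psi$ be a partial $\Pi^1_1$ function. Identify numbers with binary strings. Apply Corollary 3.5 to the $\Pi^1_1$ relation "$\tau\prec A$ and $\psi(x){\downarrow}\le|\tau|$". The guesses $enc(A{\restriction}n)$ show that $\{G_x:x\in dom(\psi)\}$ is in $WBC_W[A]$. Take a learner for this class with oracle $B$, and define $D_x$ as before.

Let $x\in dom(\psi)$. Almost all members of $D_x$ are prefixes of $A$, and some member has length at least $\psi(x)$. If $D_x$ were infinite, then $B$ would compute $A$. So $D_x$ is finite, and $B'$ finds a bound on the lengths of its members. This gives a majorant of $\psi$. □

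## 6 Offline Reductions

Objectives with equal measures need not pose the same learning problem. We compare them by reductions in the style of intrinsic complexity [6] and Weihrauch reducibility (see [15]).

**Definition 6.1.** Let $\Gamma,\Phi,\Psi$ be Turing functionals such that $\Gamma(G)$ is a $W$-game for every $G\in GAME(V)$. They witness $V\le_{\rm off}W$ if for all $G\in GAME(V)$ and all programs $e,d$:
$$e\text{ wins }G\implies\Phi(G,e)\text{ wins }\Gamma(G),\qquad d\text{ wins }\Gamma(G)\implies\Psi(G,d)\text{ wins }G.$$
They witness $V\le_{\rm on}W$ if the same holds with recursive controllers in place of programs. In this case $\Phi$ and $\Psi$ query the values of one controller and compute the values of another.

Both relations are transitive and contain $\sqsubseteq$.

**Lemma 6.2.** *Let $Crit\in\{Fin,Ex,WBC,Uni\}$ for an offline reduction, and $Crit\in\{Onl,Uni\}$ for an online reduction. Then $\Gamma(\mathcal C)\in Crit_W[A]$ implies $\mathcal C\in Crit_V[A]$. The converse holds if $G$ is uniformly computable from $\Gamma(G)$.*

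*Proof.* For $Onl$ and $Uni$, compose the given machine with $\Gamma$ and $\Psi$. For the other criteria, let $d_0,d_1,\dots$ be its guesses on $\Gamma(G)$. At stage $n$ output $\Psi(G,d_m)$ for the largest $m\le n$ such that $d_m$ and this value are found from $G{\restriction}n$ within $n$ steps. Output "?" if there is no such $m$. Almost all $d_m$ win, so $m$ tends to infinity and the mode of convergence is preserved. For the converse, recover $G$ and use $\Phi$ in the same way. □

The *type* of an ω-regular objective is 0 if it is open, 1 if it is locally closed but not open, 2 if it is $G_\delta$ but not locally closed, and 3 otherwise.

**Theorem 6.3.** *For ω-regular objectives, $V\le_{\rm off}W$ iff $type(V)\le type(W)$. Moreover, $V\le_{\rm off}P[0,1]$ for every $\Pi^1_1$ objective $V$.*

*Proof.* ($\Leftarrow$): An open $V$ reduces to every ω-regular $W$, both offline and online. Let $\Gamma(G)$ colour all plays by a fixed recursive element of $W$, and let $\Psi$ run the finite learner of Theorem 5.2. For the other types, by Lemma 3.1 and $Q[0,1]\sqsubseteq Q[0,2]$, three reductions suffice.

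The reductions $V\le_{\rm off}P[0,1]$ for $\Pi^1_1$ objectives $V$, and $P[1,2]\le_{\rm off}Q[0,2]$, come from Lemma 3.4. Apply it to the relation "$e$ wins $G$", which is $\Pi^1_1$ and $\Pi^0_2$, respectively.

For $Q[1,3]\le_{\rm off}Q[0,1]$, let the controller announce a number $n$ and then play $G$. Colour 1 appears iff the play of $G$ has shown colour 3, or has not shown colour 2 in its first $n$ rounds. Given a winning program, $\Phi$ finds a suitable $n$ from a finite part of $G$ by König's lemma. $\Psi$ answers the announcement with zeros and returns a program for the rest of the controller.

($\Rightarrow$): It suffices to separate consecutive types. Finite learning is omniscient without an oracle for type 0, but not for type 1. The oracle $K'$ is omniscient for synthesis for type 2, but not for type 3. By Lemma 6.2 it remains to refute $P[1,2]\le_{\rm off}Q[0,1]$.

For a recursive binary sequence $f$, let round $n$ of $G_f$ have colour 2 if $f(n)$ equals the first action, and colour 1 otherwise. A controller wins iff its first action occurs infinitely often in $f$. So all $G_f$ are in $GAME(P[1,2])$.

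Assume that $\Gamma,\Phi,\Psi$ is a reduction. Let $f=(01)^\omega$ and let $e$ be a program for any controller. Put $d=\Phi(G_f,e)$, $e'=\Psi(G_f,d)$ and $a=\varphi_{e'}(\varepsilon)$. The computations of $d$ and $e'$ depend only on some prefix $\tau$ of $f$. Let
$$g=\tau(1-a)^\omega,\qquad g_n=\tau(1-a)^n(01)^\omega.$$
Since $e$ wins $G_{g_n}$, the program $d$ wins $\Gamma(G_{g_n})$ for every $n$. These safety games converge pointwise to $\Gamma(G_g)$, so $d$ wins $\Gamma(G_g)$. Hence $e'=\Psi(G_g,d)$ wins $G_g$. But $a$ occurs only finitely often in $g$, a contradiction. □

## 7 Online Reductions

The collapse in Theorem 6.3 lets the controller announce its own program. An online learner has no program to announce, and the classification changes.

Let $level(W)=0$ if $W$ is open. Otherwise let $level(W)$ be the least $k\ge1$ with $W\sqsubseteq P[1,k+1]$. It exists since every ω-regular set is recognized by a deterministic parity automaton [21]. It is computable by Lemma 3.1. Level 1 consists of the non-open $G_\delta$ objectives.

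**Theorem 7.1.** *For ω-regular objectives, $V\le_{\rm on}W$ iff $level(V)\le level(W)$. Every level occurs.*

The main step is the following separation.

**Lemma 7.2.** *$P[0,k]\not\le_{\rm on}P[1,k+1]$ for all $k\ge1$.*

*Proof.* Assume that $\Gamma,\Phi,\Psi$ is a reduction. Identify $x\in\{0,1\}^\omega$ with the controller which plays $x$ whatever the environment does. We build a recursive game $G$, whose colours depend only on the actions, and a controller $t$ for $\Gamma(G)$.

The controller $t$ imitates $\Phi(G,x)$ for a sequence $x$ chosen according to the environment's bits. The only sequence which can lose $G$ will be the one that $\Psi$ extracts from $t$. At most one play of $t$ relies on that sequence, and we diagonalize against the colours of this play.

*Construction.* At the start of stage $j$ we have a game $G_j$ in which only finitely many positions have nonzero colour. We also have bits $b_0,\dots,b_{j-1}$, actions $a_0,\dots,a_j$, and binary strings $v_0,\dots,v_j$ with $v_ib_i\preceq v_{i+1}$. Put $h_i=b_0\dots b_{i-1}$. No colour is changed after a computation of the construction has inspected it. We maintain
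$$\Phi(G_j,x)(h_i)=a_i\quad\text{for all }i\le j\text{ and all }x\succ v_i,\tag{2}$$
by computations which have already been carried out. Initially, $G_0$ is constantly 0, $a_0=\Phi(G_0,0^\omega)(\varepsilon)$, and $v_0\prec0^\omega$ covers the use of this computation.

At stage $j$ define a controller $t_j$ as follows. Let $t_j(h_i)=a_i$ for $i\le j$. Every other string $h$ extends $h_ib$ for a unique $i\le j$ and bit $b$ such that $i=j$ or $b\ne b_i$. For this $h$ let
$$t_j(h)=\Phi(G_j,v_ib0^\omega)(h).$$
All controllers win $G_j$. By (2), each play of $t_j$ is a play of one of the winning controllers $\Phi(G_j,v_ib0^\omega)$. So $t_j$ is recursive and wins $\Gamma(G_j)$, and the following steps terminate.

1. Compute the string $u_j$ of the first $|v_j|+1$ actions of $\Psi(G_j,t_j)$ against $0^\omega$. Let $b_j$ be its last bit.
2. Compute $a_{j+1}=\Phi(G_j,v_jb_j0^\omega)(h_{j+1})$. Compute the colour $c_j$ of the position $(a_0,b_0)\dots(a_j,b_j)$ in $\Gamma(G_j)$.
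3. Choose $v_{j+1}$ with $v_jb_j\preceq v_{j+1}\prec v_jb_j0^\omega$ which covers all bits of $v_jb_j0^\omega$ inspected in steps 1 and 2. This includes the bits inspected while computing values of $t_j$.
4. Choose a number $d_j$ larger than $|u_j|$, than all earlier $d_i$, and than the length of every position inspected so far. Obtain $G_{j+1}$ by recolouring the positions of length $d_j$ whose actions extend $u_j$. Their new colour is $c_j-1$ if $u_j=v_jb_j$, and 1 otherwise.

The limit $G$ of the games $G_j$ is a recursive game over $\{0,\dots,k\}$, and (2) holds for $G$. Put $v=\bigcup_jv_j$ and $y=b_0b_1\dots$. Define $t(h_i)=a_i$, and
$$t(h)=\Phi(G,v_i(1-b_i)0^\omega)(h)\quad\text{for }h\succeq h_i(1-b_i).$$

*Verification.* Every value $t_j(h)$ used at stage $j$ equals $t_m(h)$ for all $m>j$, and equals $t(h)$. If $h\not\succeq h_{j+1}$, then all these values are given by the same computation. If $h\succeq h_{j+1}$, then the computation of $t_j(h)$ has read only $v_{j+1}$. All later definitions at $h$ apply $\Phi$ to an extension of $v_{j+1}$, and so they repeat this computation.

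Consequently $u_0\prec u_1\prec\dots$, and $\Psi(G,t)$ plays $u=\bigcup_ju_j$ against $0^\omega$. Every sequence $x\ne u$ meets only finitely many nonzero colours and wins $G$. In particular, $G\in GAME(P[0,k])$.

Since $u(|v_i|)=b_i$, all sequences $v_i(1-b_i)0^\omega$ differ from $u$. So $t$ is total and recursive, and by (2) it wins against every environment sequence other than $y$. Its play against $y$ has the colours $c_0c_1\dots$ in $\Gamma(G)$. If $v$ wins $G$, then by (2) this is also a play of the winning controller $\Phi(G,v)$. Writing $c=\limsup_jc_j$, we get
$$v\text{ wins }G\implies c\text{ is even}\implies t\text{ wins }\Gamma(G)\implies u\text{ wins }G.\tag{3}$$

If $u\ne v$, then step 4 uses colour 1 at almost all stages. So $u$ loses while $v$ wins, contrary to (3). If $u=v$, then the colours along $u$ have limit superior $c-1$, so $u$ wins iff $c$ is odd. But by (3), $u$ wins iff $c$ is even. □

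*Proof of Theorem 7.1.* Level 0 was treated in the proof of Theorem 6.3. Let $R_1=Q[0,1]$, and $R_k=P[0,k-1]$ for $k\ge2$. By Lemma 3.1, an objective $W$ of level $k\ge1$ satisfies
$$R_k\sqsubseteq W\sqsubseteq P[1,k+1].$$

($\Leftarrow$): It suffices to show $P[1,k+1]\le_{\rm on}R_k$. The game $\Gamma(G)$ proceeds in phases. In each phase the controller announces some $n$, and then the next $n+1$ rounds of a play of $G$ take place. Rounds of an announcement get colour 0. A round of $G$ with colour $c$ gets colour $\max(c-2,0)$. A phase *fails* if all its rounds of $G$ have colour 1 in $G$, and after a failure all colours are 1.

Let $s$ win $G$. At the start of a phase, König's lemma gives an $n$ such that $s$ forces a colour $\ge2$ within the next $n+1$ rounds. $\Phi(G,s)$ searches for such an $n$, announces it and follows $s$. No phase fails, so the new colours have even limit superior. For $k=1$ they are all 0. Hence $\Phi(G,s)$ wins.

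Let $t$ be recursive and win $\Gamma(G)$. $\Psi(G,t)$ simulates $t$ and answers all announcements with zeros. Every announcement ends because $t$ is recursive, and no phase fails because $t$ wins. Thus the play of $G$ shows infinitely many colours $\ge2$. Its limit superior exceeds that of the simulated play by 2, and so it is even.

($\Rightarrow$): Online learning is omniscient at level 0 but not at level 1, so these levels differ by Lemma 6.2. For $k\ge1$, a reduction of level $k+1$ to level $k$ would give $P[0,k]\le_{\rm on}P[1,k+1]$, contrary to Lemma 7.2.

Finally, $P[0,k]\sqsubseteq P[1,k+2]$ by adding 2 to every colour. So $P[0,k]$ has level $k+1$ by Lemma 7.2. Reachability and safety have the levels 0 and 1. □

The reductions extend the equivalence theorem [18, Theorem 8.2] from trees to objectives, for the criteria which they preserve.

**Corollary 7.3.** *Let $V,W$ be ω-regular objectives and $\mathcal C\subseteq GAME(V)$. If $type(V)\le type(W)$, then there is a class $\mathcal D\subseteq GAME(W)$ such that*
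$$\mathcal C\in Crit_V[A]\iff\mathcal D\in Crit_W[A]$$
*for all $A$ and all $Crit\in\{Fin,Ex,WBC,Uni\}$. If $level(V)\le level(W)$, then there is such a class for $Crit\in\{Onl,Uni\}$.*

*Proof.* If $W$ is open, then all classes on both sides are finitely learnable. Otherwise the proofs above give a reduction $\Gamma$ of $V$ to some $R\sqsubseteq W$ of the form required in Lemma 3.2. Put $\mathcal D=\{\Gamma(G)\star G:G\in\mathcal C\}$ and apply Lemma 6.2. □

## 8 Control without Experiments

So far the learner could inspect every position of the game. We now consider a controller which has one run and sees only what happens in it. It cannot avoid unknown traps, so we assume that mistakes can be repaired.

**Definition 8.1.** A *recovery strategy* for a $W$-game maps positions to actions in such a way that every play which follows it from some round on has its colours in $W$. A game is *recoverable* if it is recursive and has a recursive recovery strategy.

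An *adaptive controller* is a partial function which maps the actions, bits and colours of the past rounds to the next action. It is *universal* for $W$ if, in every recoverable $W$-game and against every environment sequence, it is always defined and produces a colour sequence in $W$.

**Theorem 8.2.** *Let $W$ be an ω-regular objective. A partial $A$-recursive universal controller for $W$ exists*

1. *for every $A$, if $W$ is closed;*
2. *iff $A$ has hyperimmune degree, if $W$ is $G_\delta$ but not closed;*
3. *iff $\mathcal O$ is r.e. in $A'$, if $W$ is not $G_\delta$.*

*Proof.* If $V\sqsubseteq W$, then a universal controller for $W$ gives one for $V$ by recolouring the observations. So by Lemma 3.1 we can use the reference objectives.

(1) In a recoverable game every position extends to a winning play. Since $W$ is closed, all plays are winning.

(2) Kurtz [13] showed that $A$ has hyperimmune degree iff it computes a *weakly 1-generic* sequence, that is, a sequence with a prefix in every dense r.e. set of strings.

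Regard such a sequence as a controller $s$, and let $G$ be a recoverable Büchi game. For each $n$, the finite controllers which force colour 2 after round $n$ form an r.e. set. This set is dense: continue any finite controller by the recovery strategy and apply König's lemma. So $s$ wins $G$.

Conversely, take a universal controller for reachability. Let $x$ be its sequence of actions when all bits are 0 and all colours are 1. The sequence $x$ is infinite, since each finite part of this run occurs in a recoverable game. Let $D$ be a dense r.e. set of strings. Give round $n$ colour 2 iff the actions so far have a prefix which enters $D$ within $n$ steps. This game is recoverable: follow the first enumerated string of $D$ which is comparable with the actions so far. If $x$ had no prefix in $D$, the controller would play $x$ against $0^\omega$ and lose. So $x$ is weakly 1-generic.

(3, $\Leftarrow$): We use identification by enumeration [7]. The set of pairs $(i,e)$ such that $\varphi_i$ is a game with recovery strategy $\varphi_e$ is $\Pi^1_1$. By assumption it has the form $\{(i,e):\exists n\,\forall m\,U(i,e,n,m)\}$ with $U\le_TA$. The controller goes through the triples $(i,e,n)$ in order.

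> *In round $r$, check $U(i,e,n,m)$ for all $m\le r$. Then compute the colours which $\varphi_i$ assigns to the past rounds and the action which $\varphi_e$ proposes. Meanwhile keep searching for an $m$ at which $U$ fails. If $U$ fails, a colour is wrong or the proposal is not an action, pass to the next triple and repeat. Otherwise play the proposed action.*

Each test terminates, because $\varphi_i$ and $\varphi_e$ are total unless $U$ fails somewhere. In a recoverable game some triple can never be rejected, so the controller settles on a triple. For this triple, $\varphi_e$ is a recovery strategy for $\varphi_i$, and $\varphi_i$ gives the true colours along the play. Hence the play is won.

(3, $\Rightarrow$): Take a partial $A$-recursive universal controller for $P[0,1]$. Call a run *standard* if each round with action 1 has colour 1, and each round with action 0 has the environment's bit as its colour. Let $a(h)$ be the next action of the controller after the standard run with environment bits $h$. Every finite standard run occurs in a recoverable game, so $a$ is total and $A$-recursive.

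For $\tau=n_0\dots n_j$ put $\hat\tau=0^{n_0}1\dots0^{n_j}1$. Define uniformly $A$-recursive trees
$$U_h:=\{\tau:a(hg)=0\text{ for all proper prefixes }g\text{ of }\hat\tau\}.$$

*Every $U_h$ is well-founded.* Otherwise there is a sequence $y$ with infinitely many ones such that $a(hg)=0$ for all $g\prec y$. Consider the game with the standard colours, except that all colours are 0 after an action 1 in a round $\ge|h|$. Always playing 1 is a recovery strategy. But the controller loses against $hy$.

*Every well-founded recursive tree $T$ is contained in some $U_h$.* Define a game $G_T$ as follows. A round with action 1 has colour 1. For a round with action 0, consider the environment's bits after the last round with action 1, or from the start if there is none, up to the present round. The colour is 1 if these bits form $\hat\tau$ for some $\tau\in T$, and 0 otherwise. Since $T$ is well-founded, always playing 0 is a recovery strategy.

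Suppose that for every $h$ there is a $\tau_h\in T\setminus U_h$. Let $g_h$ be the shortest prefix of $\hat\tau_h$ with $a(hg_h)=1$. Put $h_0=\varepsilon$ and $h_{j+1}=h_jg_{h_j}0$. Every prefix of $g_{h_j}$ which ends in 1 codes a node of $T$. By induction, the run in $G_T$ against $\bigcup_jh_j$ is therefore standard, and the controller plays 1 after each $h_jg_{h_j}$. So it loses, a contradiction.

Thus a recursive tree $T$ is well-founded iff $\exists h\,(T\subseteq U_h)$. By Fact 2.1(1), $\mathcal O$ is $\Sigma^0_2$ in $A$, that is, r.e. in $A'$. □

The condition in (3) is strictly stronger than omniscience for learning with experiments. If $\mathcal O$ is r.e. in $A'$, then all partial $\Pi^1_1$ functions are partial $A'$-recursive, so $A'$ is bounding. On the other hand, the total extensions of the universal partial $\Pi^1_1$ function form a nonempty $\Sigma^1_1$ class. By Gandy's basis theorem [19], this class has a member in which $\mathcal O$ is not hyperarithmetic. With such an oracle one can synthesize and EX-learn controllers for all of $GAME(P[0,1])$. Yet it computes no universal controller for the recoverable co-Büchi games.

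## References

[1] L. Adleman and M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, 56:891–900, 1991.

[2] P.-E. Anglès d'Auriac and T. Kihara. A comparison of various analytic choice principles. arXiv:1907.02769, 2019.

[3] J. R. Büchi and L. H. Landweber. Solving sequential conditions by finite-state strategies. *Transactions of the AMS*, 138:295–311, 1969.

[4] J. Case, M. Ott, A. Sharma, and F. Stephan. Learning to win process-control games watching game-masters. *Information and Computation*, 174:1–19, 2002.

[5] D. Cenzer and J. Remmel. Recursively presented games and strategies. *Mathematical Social Sciences*, 24:117–139, 1992.

[6] R. Freivalds, E. Kinber, and C. H. Smith. On the intrinsic complexity of learning. *Information and Computation*, 123:64–71, 1995.

[7] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

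[8] N. Greenberg, M. Harrison-Trainor, L. Patey, and D. Turetsky. Computing sets from all infinite subsets. arXiv:2011.03386, 2020.

[9] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Omega-regular objectives in model-free reinforcement learning. arXiv:1810.00950, 2018.

[10] D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *Journal of the ACM*, 33:224–248, 1986.

[11] C. G. Jockusch. Uniformly introreducible sets. *Journal of Symbolic Logic*, 33:521–536, 1968.

[12] M. Kummer and M. Ott. Learning branches and learning to win closed games. In *Proceedings of COLT '96*, pages 280–291. ACM, 1996.

[13] S. A. Kurtz. Notions of weak genericity. *Journal of Symbolic Logic*, 48:764–770, 1983.

[14] L. H. Landweber. Decision problems for ω-automata. *Mathematical Systems Theory*, 3:376–384, 1969.

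[15] S. Le Roux and A. Pauly. Weihrauch degrees of finding equilibria in sequential games. arXiv:1407.5587, 2014.

[16] Y. N. Moschovakis. *Descriptive Set Theory*. North-Holland, 1980.

[17] P. Odifreddi. *Classical Recursion Theory*. North-Holland, 1989.

[18] M. Ott and F. Stephan. Structural measures for games and process control in the branch learning model. Report, Universität Karlsruhe. Journal version in *Theoretical Computer Science*, 244:135–165, 2000. Statement numbers refer to the report.

[19] G. E. Sacks. *Higher Recursion Theory*. Springer, 1990.

[20] R. M. Solovay. Hyperarithmetically encodable sets. *Transactions of the AMS*, 239:99–122, 1978.

[21] W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, volume 3, pages 389–455. Springer, 1997.

[22] K. Wagner. On ω-regular sets. *Information and Control*, 43:123–177, 1979.
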